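\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\EE{\mathbb E}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\bth{\boldsymbol{\theta}}
\def\one{\mathbf 1}

\begin{document}
\title{A Repulsive Mixture Prior for Sequence Estimation:\\
Posterior Concentration at the Oracle Rate\\ without Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A proper, data-independent mixture prior is constructed for the mean of a Gaussian sequence. At every mean vector in $\RR^n$, its ordinary posterior concentrates at the squared rate $R+K$, where $R$ is the risk of the best separable rule and $K$ is the number of unit intervals occupied by the means. The bound has no logarithmic factor and assumes nothing about the size, sparsity or separation of the means. Over nearly black vectors it gives the minimax rate $s\log(n/s)$ without the conditions of Ouyang and Liang. When the means take $T$ well separated values it gives the rate $T$, whatever $s$ and $n$ are. Neither term of the rate can be removed.
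\end{abstract}

\section{Introduction}
Suppose that we observe
\begin{equation}\label{eq:model}
X_i=\theta^*_i+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where the $\xi_i$ are independent standard normal variables and $\bth^*\in\RR^n$ is fixed and unknown. If at most $s_n=o(n)$ of the means are nonzero, the minimax squared error has order $\varepsilon_n=s_n\log(n/s_n)$ \cite{DJHS}.

Ouyang and Liang \cite{OL} proposed to exploit clustering among the nonzero means. Their prior is $w\delta_0+(1-w)\sum_{t\le T}w_t\mathsf N(m_t,\sigma^2)$, with $T$ fixed and the likelihood raised to a power $\kappa<1$. Their main theorem says that the posterior concentrates on a ball of squared radius $M\varepsilon_n$. It requires that the weights be at least of order $s_n/n$, and that the squared distances from the nonzero means to the centers $m_t$ sum to $o(\varepsilon_n)$.

Two questions remain. The centers in that theorem must already fit the truth, so one would like the posterior to find them. Also, $\varepsilon_n$ is the worst-case rate, so the theorem shows no gain from clustering.

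We answer both questions with a rate that depends on the whole vector. Define
\[
R(\bth^*)=\inf_{t:\RR\to\RR}\ \sum_{i=1}^n\EE_{\bth^*}\{t(X_i)-\theta_i^*\}^2,\qquad
K(\bth^*)=\#\{\lfloor\theta_i^*\rfloor:1\le i\le n\},
\]
and put $r(\bth^*)=R(\bth^*)+K(\bth^*)$. The first term is the risk of Robbins's oracle \cite{Rob}, which knows the empirical distribution of the means. The second counts the locations that have to be learned. We construct a prior whose posterior $Q_n$ satisfies
\[
\EE_{\bth^*}\int\|\bth-\bth^*\|^2\,Q_n(d\bth)\le C\,r(\bth^*)\qquad\text{for all $n$ and all $\bth^*\in\RR^n$.}
\]
The prior penalizes each pair of mixture components by the loss incurred in confusing them.

Section 2 defines the prior and states the results. Section 3 comments on computation and Section 4 concludes. The proofs come last. The closest earlier work is as follows.

\begin{itemize}
\item Concentration at the rate $\varepsilon_n$ is known for heavy-tailed slabs \cite{CvdV} and for slabs centered at the data \cite{MW}. Belitser and Nurushev \cite{BN} obtain the local rate $\min_J\{\sum_{i\notin J}\theta_i^{*2}+|J|\log(en/|J|)\}$ for an empirical Bayes posterior. Our rate is at most a constant times one plus theirs. It can stay bounded when theirs has order $n$.

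\item Comparisons with Robbins's oracle have mostly concerned point estimates. Jiang and Zhang \cite{JZ} match the oracle when $R\gg(\log n)^5$ and the range of the means is $O(\sqrt{\log n})$. Saha and Guntuboyina \cite{SG} obtain a remainder $k\,\mathrm{polylog}(n)$ for $k$ distinct means. For bounded means, Ignatiadis and Kankanala \cite{IK} show that the root risk of a Dirichlet process posterior mean is at most $\sqrt R+O(\log^{5/2}n)$; their concentration theorem is for the marginal density. For i.i.d.\ means with compact support, the optimal total regret has order $(\log n/\log\log n)^2$ \cite{PW,CW}, and parametric rates hold at a fixed, finitely supported mixing law \cite{ZV}.

These oracle comparisons have leading constant one, which ours does not. In exchange, we control the entire posterior of $\bth$, uniformly over $\RR^n$, with a remainder free of $n$. We know of no earlier prior with this property.

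\item Several of our tools have precedents. Repulsion between mixture centers is used in \cite{PRD}. Our likelihood bound follows the coding argument of \cite{BC}, applied to non-identically distributed data as in \cite{Zh}. The insertion of a component is modeled on identities for Gibbs point processes \cite{NZ}. The replacement of one observation is related to the leave-one-out formula of \cite{Da} and to stability arguments \cite{BE}.
\end{itemize}

\section{Main Results}
We begin with notation. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. A \emph{component} is a pair $a=(w_a,m_a)$ consisting of a weight $w_a>0$ and a center $m_a\in\RR$. Its profile is $A_a(x)=w_a\varphi(x-m_a)$. For two components put
\[
d_{ab}=|m_a-m_b|,\qquad I(a,b)=\int\min(A_a,A_b),\qquad \rho(a,b)=(1+d_{ab}^2)\,I(a,b).
\]
For a finite list $\nu$ of components, let $D(\nu)$ be its length and let
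\[
|\nu|=\sum_aw_a,\qquad g_\nu=\sum_aA_a,\qquad P(\nu)=\sum_{\{a,b\}:\,a\ne b}\rho(a,b).
\]

The prior lives on the countable class $\mathcal M$ of nonempty lists made of the following two parts, either of which may be empty.
\begin{itemize}
\item \emph{Principal components.} Choose finitely many sites $u\in\ZZ$, and give each a mark $(j,h)$ of integers with $0\le h<j$. The component at $u$ has weight $j^2$ and center in $[u+h/j,\,u+(h+1)/j]$. Within these intervals, the centers are fixed jointly at a minimizer of $P$, computed for the principal components alone. One minimizer is selected for each set of marked sites.
\item \emph{Background components.} Choose finitely many sites $u\in\ZZ$, and give each a mark $w\in\{2^j:j\in\ZZ\}$. The component at $u$ is $(w,u)$.
\end{itemize}
Let $S(\nu)$ consist of $0$ and all the sites used. For a finite $S\subset\ZZ$, let $\Gamma(S)=\sum\log\{2(u'-u)\}$, summed over consecutive elements $u<u'$ of $S$. Define
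\[
\pi(\nu)=\exp\Big\{-P(\nu)-\beta D(\nu)-6\,\Gamma(S(\nu))-3\sum_{a\text{ background}}|\log w_a|\Big\}.
\]
The hierarchical prior is
\begin{equation}\label{eq:prior}
\Pi_n(\nu)\propto\pi(\nu)\,|\nu|^ne^{-|\nu|},\qquad
\theta_1,\dots,\theta_n\mid\nu\ \overset{\rm iid}{\sim}\ \sum_{a\in\nu}\frac{w_a}{|\nu|}\,\delta_{m_a}.
\end{equation}
Point masses are also what \cite{OL} use in their implementation. Here the zero means are treated as one more cluster.

Throughout, $\beta$ is any fixed number larger than a universal constant $\beta_0$, and $C$ depends only on $\beta$. Let $Q_n$ be the posterior under the full likelihood of \eqref{eq:model}. Then
\begin{equation}\label{eq:post}
Q_n(\nu)\propto\pi(\nu)e^{\ell(\nu)},\qquad \ell(\nu)=\sum_i\log g_\nu(X_i)-|\nu|.
\end{equation}
Given $\nu$ and the data, the coordinates independently choose component $a$ with probability $p_{ia}=A_a(X_i)/g_\nu(X_i)$.

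The first step is to control the posterior of the mixture. Put $f(x)=\sum_i\varphi(x-\theta_i^*)$ and
\[
F_i=\log_+\frac{f(X_i)}{16\,g_\nu(X_i)},\qquad H^2=\int(\sqrt{g_\nu}-\sqrt f)^2,\qquad
B(\nu)=\sum_iF_i+H^2+P(\nu)+D(\nu).
\]

\begin{lemma}\label{lem:global}
The prior \eqref{eq:prior} is proper. For all $n$ and $\bth^*\in\RR^n$,
$\ \EE_{\bth^*}\sum_\nu Q_n(\nu)B(\nu)\le C\,r(\bth^*)$.
\end{lemma}

Lemma \ref{lem:global} does not by itself bound the loss, because assigning an observation to a center at distance $d$ can cost far less than $d^2$ in log likelihood. Two local comparisons of posterior probabilities close this gap and give the main theorem.

\begin{theorem}\label{thm:main}
For all $n\ge1$ and all $\bth^*\in\RR^n$,
\[
\EE_{\bth^*}\int\|\bth-\bth^*\|^2\,Q_n(d\bth)\le C\{R(\bth^*)+K(\bth^*)\}.
\]
Hence $\EE_{\bth^*}Q_n\{\|\bth-\bth^*\|^2>Mr(\bth^*)\}\le C/M$ for all $M>0$, and the posterior mean $\hat\bth$ satisfies $\EE_{\bth^*}\|\hat\bth-\bth^*\|^2\le C\,r(\bth^*)$.
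\end{theorem}

\begin{corollary}\label{cor:rates}
The rate in Theorem \ref{thm:main} satisfies the following bounds.
\begin{enumerate}
\item[(a)] $r(\bth^*)\le C\big[1+\min_{J\subset\{1,\dots,n\}}\{\sum_{i\notin J}\theta_i^{*2}+|J|\log(en/|J|)\}\big]$.
\item[(b)] Suppose that each $\theta_i^*$ is within distance $1$ of a point $\mu_{t_i}$, where $\mu_1,\dots,\mu_T$ are at least $3\sqrt{\log n}+2$ apart. Then $r(\bth^*)\le\sum_i(\theta_i^*-\mu_{t_i})^2+CT$.
\end{enumerate}
\end{corollary}

In (b), the within-cluster sum of squares, which \cite{OL} assume to be $o(\varepsilon_n)$, has become the rate. With $T$ exact and well separated values, the posterior second moment about $\bth^*$ is $O(T)$ on average. The prior analyzed in \cite{OL} cannot achieve this. Given its allocation, each coordinate there is either zero or Gaussian with variance $\sigma^2/(1+\kappa\sigma^2)$. Its posterior second moment is therefore at least $\sum_i\min\{\theta_i^{*2},\sigma^2/(1+\kappa\sigma^2)\}$, which has order $s_n$ for signals bounded away from zero.

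On nearly black vectors, a fixed multiple of the minimax rate is enough.

\begin{theorem}\label{thm:sparse}
There is a constant $M$ such that, whenever $s_n\to\infty$ and $s_n=o(n)$,
\[
\sup_{\|\bth^*\|_0\le s_n}\EE_{\bth^*}Q_n\{\|\bth-\bth^*\|^2>M\varepsilon_n\}\to0.
\]
\end{theorem}

This is the conclusion of \cite{OL} with neither of their conditions and with $\kappa=1$. The convergence here is in mean and uniform, while theirs is stated almost surely.

Finally, both terms of $r$ are needed. By Jensen's inequality, the next result also bounds the second moment of any posterior from below.

\begin{theorem}\label{thm:lower}
Let $\tilde\bth$ be any estimator.
\begin{enumerate}
\item[(a)] Fix any $\bth^*$, and form $\bth$ by $n$ draws with replacement from its entries. The average risk of $\tilde\bth$ at $\bth$ is at least $R(\bth^*)$, while the average of $r(\bth)$ is at most $r(\bth^*)$.
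\item[(b)] For $1\le k\le n$ and $\epsilon>0$, there is $\bth$ with $K(\bth)=k$, $R(\bth)\le\epsilon$ and $\EE_{\bth}\|\tilde\bth-\bth\|^2\ge(1-\epsilon)k$.
\end{enumerate}
\end{theorem}

\section{Implementation}
By \eqref{eq:post}, the posterior mean is $\hat\theta_i=\sum_\nu Q_n(\nu)\sum_ap_{ia}m_a$. Ratios of the $Q_n(\nu)$ involve no normalizing constant, and $I(a,b)$ has the explicit form \eqref{eq:overlap} below. A Metropolis--Hastings sampler on the marked sites is therefore available in principle. However, every change in the principal marks requires a new minimization over the centers. We make no claim about computing time and report no simulations.

\section{Conclusions and Discussions}
One posterior adapts to sparsity, to clustering, and to any other feature of the empirical distribution that lowers the oracle risk. The price is a constant factor, together with a constant for each occupied unit interval. The constants have not been optimized. Our prior was designed with the proof in mind, and we do not know whether a simpler repulsive prior has the same guarantee.

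\section*{Proofs}
Fix $\bth^*$, and write $R$, $K$, $r$ and $g=g_\nu$. The symbol $\lesssim$ hides constants. These are universal until $\beta$ is chosen in the proof of Lemma \ref{lem:global}, and may depend on $\beta$ afterwards. The universal constant $d_0$ is taken large enough for the inequalities in which it appears. Every list below has a bounded number of centers in each unit interval. We use this without comment when summing a decaying function of distance.

\subsection*{Auxiliary Lemmas}

\begin{lemma}\label{lem:overlap}
Let $a,b$ be components with $d=d_{ab}>0$.
\begin{enumerate}
\item[(i)] $I(a,b)$ is nondecreasing in the weights and nonincreasing in $d$.
\item[(ii)] For $0<\epsilon\le1$, $\ I((\epsilon w_a,m_a),b)\le\sqrt\epsilon\,\{I(a,b)+w_ae^{-d^2/8}\}$.
\item[(iii)] If $d\ge d_0$ and $h$ is a sum of profiles centered within distance $2$ of $m_a$, then
\[
\int_{|x-m_a|\le2d^{1/4}}\min(h,e^{2\sqrt d}A_b)\le2\int_{|x-m_a|\le d/2}\min(h,d^{-2}A_b).
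\]
\end{enumerate}
\end{lemma}

\begin{proof}
The two profiles cross once, so
\begin{equation}\label{eq:overlap}
I(a,b)=\min_y\{w_a\bar\Phi(y)+w_b\bar\Phi(d-y)\},
\end{equation}
with the minimum at $y=d/2-d^{-1}\log(w_b/w_a)$. This gives (i).

At this $y$ we have $w_a\varphi(y)=w_b\varphi(d-y)$. If $w_a\le w_b$, then $y\le d-y$. Since $\bar\Phi/\varphi$ decreases, it follows that $w_a\,\partial I/\partial w_a=w_a\bar\Phi(y)\ge I/2$. Integration proves (ii) in this case. If $w_a>w_b$, use instead $\int\min(\epsilon A_a,A_b)\le\int\sqrt{\epsilon A_aA_b}\le\sqrt\epsilon\,w_ae^{-d^2/8}$.

For (iii), move $x$ toward $m_b$ by $8/\sqrt d$. It stays within $d/2$ of $m_a$. The move multiplies $A_b$ by at least $e^{4\sqrt d}\ge d^2e^{2\sqrt d}$, and it multiplies $h$ by at least $1/2$.
\end{proof}

We next cluster the true means. Group the indices by $\lfloor\theta_i^*\rfloor$, and merge two neighboring groups if their averages differ by at most $1/2$. No group is that close to both of its neighbors. The resulting clusters, at most $K$ in number, have diameter less than $2$. Their averages $m_k$ are more than $1/2$ apart and have distinct integer parts.

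Let $N_k$ be the size of cluster $k$. We identify $k$ with the component $(N_k,m_k)$ and call the list of these components $\nu^*$. Put
\[
f_k=\sum_{i\in k}\varphi(\cdot-\theta_i^*),\qquad W=\sum_k\sum_{i\in k}(\theta_i^*-m_k)^2,\qquad z_i=|X_i-m_k|\quad(i\in k).
\]
Jensen's inequality gives the first of the following bounds, and the diameter gives the second:
\begin{equation}\label{eq:fk}
\tfrac12A_k(x)\le f_k(x)\le e^{2|x-m_k|}A_k(x).
\end{equation}

\begin{lemma}\label{lem:cluster}
We have $W+P(\nu^*)+P'\lesssim R$, where
\[
P'=\sum_{k,l:\,d_{kl}\ge d_0}d_{kl}^2\int_{|x-m_k|\le2d_{kl}^{1/4}}\min\big(f_k,e^{2\sqrt{d_{kl}}}A_l\big).
\]
\end{lemma}

\begin{proof}
Let $t$ be the rule attaining $R$, which is the Bayes rule for the empirical distribution of $\bth^*$. Let $R_i$ be its risk at $\theta^*_i$. For $i,j$ in one cluster,
\[
R_i+R_j\ge\tfrac12(\theta_i^*-\theta_j^*)^2\int\min\{\varphi(x-\theta_i^*),\varphi(x-\theta_j^*)\}\,dx\gtrsim(\theta_i^*-\theta_j^*)^2.
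\]
Averaging over $j$ and summing over $i$ gives $W\lesssim R$. Hence $v(x)=\sum_kf_k(x)\{t(x)-m_k\}^2$ satisfies $\int v\lesssim R$. At most one center is within $1/4$ of $t(x)$, so
\begin{equation}\label{eq:v}
\sum_kA_k-\max_kA_k\lesssim v.
\end{equation}
Also $(1+d_{kl}^2)\min(A_k,A_l)\lesssim v$ for each pair $k\ne l$.

Call $k$ \emph{hidden} if $A_l(m_k)\ge A_k(m_k)$ for some $l\ne k$, and \emph{visible} otherwise. A hidden profile is below the maximum on a half-line starting at $m_k$. By \eqref{eq:v}, the hidden clusters therefore have total size $\lesssim R$.

If $k$ is visible and $x\le m_k<m_l$, then $A_l(x)\le A_k(x)e^{-(m_l-m_k)(m_k-x)}$. Let $k_1,k_2,\dots$ be the visible clusters with centers in $[x,\infty)$, in increasing order. Then $A_{k_2}(x)\le A_{k_1}(x)$, so $A_{k_2}(x)\lesssim v(x)$. For $j\ge3$ we have $A_{k_j}(x)\le A_{k_2}(x)e^{-(m_{k_j}-x)/4}$. The same holds to the left of $x$. Let $\mathcal N(x)$ contain the two nearest visible clusters on each side of $x$, as far as they exist. Together with the bound for hidden clusters, we obtain
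\begin{equation}\label{eq:outside}
\int\sum_{k\notin\mathcal N(x)}(1+|x-m_k|)^{12}A_k(x)\,dx\lesssim R.
\end{equation}

By Lemma \ref{lem:overlap}(iii), $P'$ is at most twice the integral of
\[
\sum_{k,l:\ d_{kl}\ge d_0,\ |x-m_l|\ge d_{kl}/2}d_{kl}^2\min(f_k,d_{kl}^{-2}A_l).
\]
For $l\notin\mathcal N(x)$, the sum over $k$ is $\lesssim(1+|x-m_l|)A_l$, and \eqref{eq:outside} applies. For each of the at most four other values of $l$, the summand is at most $2f_k(t-m_k)^2+2d_{kl}^{-2}A_l(t-m_l)^2$, whose sum over $k$ is $\lesssim v$. Thus $P'\lesssim R$.

In $P(\nu^*)$, consider first the part where $d_{kl}\ge d_0$ and $x$ is within $d_{kl}^{1/4}$ of one of the two centers. It is $\lesssim P'$. Elsewhere $d_{kl}\lesssim(1+|x-m_k|)^4$, and likewise for $l$. There, the pairs with a member outside $\mathcal N(x)$ are covered by \eqref{eq:outside}. The at most six remaining pairs contribute $\lesssim v(x)$.
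\end{proof}

We now compare a list $\nu\in\mathcal M$ with $\nu^*$. For a component $a$ of either list, its \emph{partner} $a'$ is a component of the other list minimizing $d_{aa'}^2+\log^2(w_a/w_{a'})$. Let $\sigma_a$ be the smaller of this minimum and $1$. For $k\in\nu^*$, reset $\sigma_k=1$ if $g>4N_k$ somewhere on $[m_k-1,m_k+1]$. Put $e_a=w_a\sigma_a$.

Say that $a$ is \emph{matched at $x$} if $\sigma_a(1+|x-m_a|)^2\le1/100$. Directly from the definitions,
\begin{align}
a\text{ matched at }x&\ \Longrightarrow\ d_{aa'}\le\tfrac1{10},\quad \tfrac12\le\frac{w_{a'}}{w_a}\le2,\quad \tfrac12\le\frac{A_{a'}(x)}{A_a(x)}\le2,\label{eq:matched}\\
a\text{ unmatched at }x&\ \Longrightarrow\ w_a\le100\,e_a(1+|x-m_a|)^2.\label{eq:unmatched}
\end{align}
Only a bounded number of matched components can share a partner. Finally, let
\[
O_k=\sum_{a\in\nu:\,d_{ka}\ge1}\rho(k,a),\qquad P_a=\sum_{b\in\nu:\,b\ne a}\rho(a,b)\quad(a\in\nu).
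\]

\begin{lemma}\label{lem:match}
For all $\nu\in\mathcal M$, $\ \sum_{a\in\nu}e_a+\sum_ke_k+\sum_kO_k\lesssim H^2+P(\nu)+R$.
\end{lemma}

\begin{proof}
Write $\Delta=H^2+P(\nu)+R$, and let $h=\max_{a\in\nu}A_a$ and $h^*=\max_kA_k$. We have $\int(g-h)\le P(\nu)$ and $\int(g_{\nu^*}-h^*)\le P(\nu^*)$. By convexity, $\int(\sqrt f-\sqrt{g_{\nu^*}})^2\le W$. Lemma \ref{lem:cluster} then gives $\int(\sqrt h-\sqrt{h^*})^2\lesssim\Delta$.

Each list partitions the line into intervals $\Omega_a$ on which $A_a$ is its largest profile, with ties broken in a fixed order. Call $a$ \emph{clean} if $J_a=[m_a-1,m_a+1]\subset\Omega_a$. If $a$ is not clean, another profile is at least $A_a$ on a half-line starting in $J_a$, and the overlap of the two is at least $\bar\Phi(1)w_a$. So the unclean components of both lists have total weight $\lesssim\Delta$.

Let $a\in\nu$ be clean. If the intervals $\Omega_k$ of unclean clusters cover length at least $1/2$ of $J_a$, then
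\[
w_a\lesssim\int_{J_a}(\sqrt h-\sqrt{h^*})^2+\int_{J_a}\sum_{k\text{ unclean}}A_k.
\]
Otherwise some $\Omega_k\cap J_a$ has length at least $1/2$, because clean intervals have length at least $2$. On it, $\sqrt{h^*/h}=\exp\{\alpha_0+\alpha_1(x-m_a)\}$, where
\[
\alpha_1=(m_k-m_a)/2,\qquad\alpha_0=\tfrac12\log(N_k/w_a)-\alpha_1^2.
\]
The exponent has absolute value $\gtrsim|\alpha_0|+|\alpha_1|$ on a subinterval of length $1/8$. Hence
\[
\int_{J_a}(\sqrt h-\sqrt{h^*})^2\gtrsim w_a\min(1,\alpha_0^2+\alpha_1^2)\gtrsim e_a.
\]
The $J_a$ of clean components are disjoint, so $\sum_{a\in\nu}e_a\lesssim\Delta$. Exchanging the lists gives the same bound for $\sum_ke_k$ before the reset.

The reset matters only for those $k$ whose original $\sigma_k$ is at most $1/100$. For such a $k$, if it is reset, we have $g-A_{k'}\ge3N_k$ at a point within distance $1$ of $m_k$. The logarithm of a sum of profiles has second derivative at least $-1$. So $g-A_{k'}\ge N_k$ on a unit interval adjacent to that point, and $P_{k'}\ge\int\min(A_{k'},g-A_{k'})\gtrsim N_k$. These clusters have distinct partners, so their total size is $\lesssim P(\nu)$.

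For $O_k$, take $a,b$ in different lists with $d=d_{ab}\ge1$. Every $x$ is at distance at least $d/2$ from one of the centers, say $m_a$. The part of $\rho(a,b)$ where $a$ is matched at $x$ is $\lesssim\rho(a',b)$ by \eqref{eq:matched}, and there $a'\ne b$. The part where $a$ is unmatched is $\lesssim e_ae^{-d^2/16}$ by \eqref{eq:unmatched}. Summing over the pairs completes the proof.
\end{proof}

\subsection*{Proof for Lemma \ref{lem:global}}
\emph{Counting sites.} For a finite nonempty $S^\circ\subset\ZZ$,
\begin{equation}\label{eq:kraft}
\sum_{S\supset S^\circ}e^{-2\{\Gamma(S)-\Gamma(S^\circ)\}}\le C^{|S^\circ|}.
\end{equation}
To see this, split a gap of length $G$ into $j+1$ parts. The largest part has length at least $G/(j+1)$ and has $j+1$ possible positions. The other parts determine the split, and $\sum_{G'\ge1}(2G')^{-2}<1/2$. So each gap contributes a factor of at most $\sum_j(j+1)^32^{-j}$. Each outer half-line contributes at most $\sum_j2^{-j}$.

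For properness, note that $|\nu|^ne^{-|\nu|}\le C_ne^{-|\nu|/2}$. For large $\beta$, the nonempty choices of marks at one site have total weight at most $1$ in $\pi(\nu)e^{-|\nu|/2}$. Now apply \eqref{eq:kraft} with $S^\circ=\{0\}$.

\emph{A reference list.} Let $\nu^\circ\in\mathcal M$ have no background and one principal component for each cluster $k$. Its site is $\lfloor m_k\rfloor$, its mark has $j_k=\lceil\sqrt{N_k}\rceil$, and its interval contains $m_k$. Since $j_k^2\le4N_k$ and the centers $m_k^\circ$ minimize $P$, we have $P(\nu^\circ)\le4P(\nu^*)\lesssim R$.

Put $\ell_0=\sum_i\log f(X_i)-n$. The log-sum inequality and $|m_k^\circ-m_k|\le1/j_k$ give
\begin{equation}\label{eq:kl}
\EE\{\ell_0-\ell(\nu^\circ)\}\le\sum_k\Big\{\frac12\sum_{i\in k}(\theta_i^*-m_k^\circ)^2+N_k\log\frac{N_k}{j_k^2}-N_k+j_k^2\Big\}\le\frac W2+5K.
\end{equation}

\emph{Weights centered at the truth.} Write $S=S(\nu)$ and $S^\circ=S(\nu^\circ)$. For a principal mark $(j,h)$ at site $u$, put
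\[
q_u(j,h)=j^{-3}+\sum_{k:\,|m_k-u|\le2}(1+|j-\sqrt{N_k}|)^{-2}(1+|h-j(m_k-u)|)^{-2}.
\]
The sum of $q_u$ over all marks is bounded. Define
\[
q(\nu)=C_1^{-D(\nu)}e^{-2\{\Gamma(S\cup S^\circ)-\Gamma(S^\circ)\}}\prod_{\text{principal}}q_u(j,h)\prod_{\text{background}}e^{-|\log w_a|}.
\]
Choose $C_1$ so that the nonempty choices of marks at a site have total weight at most $1$. Then \eqref{eq:kraft} gives $\sum_\nu q(\nu)\le e^{CK}$.

For a principal component $a$, we have $-\log q_u(j,h)\lesssim\log(2+e_a)$. If $\sigma_a>1/100$, this follows from $j^2\le100e_a$. Otherwise its partner $k$ satisfies $|j-\sqrt{N_k}|+j|m_a-m_k|\lesssim\sqrt{e_a}$.

Let $\delta_k=\min_{a\in\nu}d_{ka}$. Adding a site at distance $\delta\ge1$ from a set raises $\Gamma$ by at most $\log(2\delta)$. Therefore $\Gamma(S\cup S^\circ)-\Gamma(S)\lesssim\sum_k\log(2+\delta_k)$. Fix one index $i=i_k$ in each cluster. We claim that
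\begin{equation}\label{eq:delta}
\log(2+\delta_k)\lesssim z_i^2+\log(2+F_i)+\log(2+O_k).
\end{equation}
We may assume that $\delta_k$ is large, that $z_i^2\le\log\delta_k$ and that $F_i\le\delta_k$. Then $g(X_i)\ge e^{-2\delta_k}$ by \eqref{eq:fk}. Since $\sum_ae^{-d_{ka}}\le1$, some $a$ has $A_a(X_i)\ge e^{-3d_{ka}}$. At distances between $4$ and $5$ from $X_i$ in the direction of $m_a$, this profile is at least $1$. Hence $O_k\ge\delta_k^2\varphi(z_i+5)\gtrsim\delta_k^2e^{-z_i^2}\ge\delta_k$, which proves \eqref{eq:delta}.

Now consider $-3\log q(\nu)+\log\{\pi(\nu)/\pi(\nu^\circ)\}$. The background terms cancel, and the $\Gamma$ terms add up to $6\{\Gamma(S\cup S^\circ)-\Gamma(S)\}$. Apply the preceding bounds, then $\log(2+y)\le\epsilon y+C_\epsilon$ with a small universal $\epsilon$, and then Lemma \ref{lem:match}. For a universal $C_2$, we obtain
\begin{equation}\label{eq:ratio}
-3\log q(\nu)+\log\frac{\pi(\nu)}{\pi(\nu^\circ)}\le-P(\nu)-(\beta-C_2)D(\nu)+\frac{B(\nu)}4+C\Big(r+\sum_kz_{i_k}^2\Big).
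\end{equation}
Take $\beta_0\ge C_2+1$.

\emph{The likelihood.} For $y\ge0$, we have $\max(\sqrt y,\frac14)\le\frac12(1+y)-\frac14(\sqrt y-1)^2$. Using independence and $y\le e^{y-1}$, we get for each $\nu$
\begin{equation}\label{eq:aff}
\EE\,e^{\{\ell(\nu)-\ell_0+\sum_iF_i\}/2}=e^{(n-|\nu|)/2}\prod_i\EE\max\Big\{\sqrt{\frac{g(X_i)}{f(X_i)}},\frac14\Big\}\le e^{-H^2/4}.
\end{equation}
Hence the variable
\[
\Xi=\log\sum_\nu q(\nu)\exp\Big[\frac12\Big\{\ell(\nu)-\ell_0+\sum_iF_i\Big\}+\frac{H^2}4\Big]
\]
satisfies $\EE e^{\Xi}\le e^{CK}$. For every $\nu$, its definition gives
\[
\ell(\nu)-\ell_0\le2\Xi-2\log q(\nu)-\sum_iF_i-H^2/2.
\]
Combine this with \eqref{eq:ratio} and $Q_n(\nu)\le\pi(\nu)e^{\ell(\nu)}/\{\pi(\nu^\circ)e^{\ell(\nu^\circ)}\}$. One factor $q(\nu)$ is left over. Summing over $\nu$ gives
\begin{equation}\label{eq:expB}
\log\sum_\nu Q_n(\nu)e^{B(\nu)/4}\le2\Xi+\ell_0-\ell(\nu^\circ)+C\Big(r+\sum_kz_{i_k}^2\Big).
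\end{equation}
By \eqref{eq:kl} and Lemma \ref{lem:cluster}, the right side has mean $\lesssim r$. Jensen's inequality finishes the proof. \qed

\subsection*{Proof for Theorem \ref{thm:main}}
Write $\langle\cdot\rangle$ for expectation over both the data and the posterior. By Lemmas \ref{lem:global} and \ref{lem:match},
\begin{equation}\label{eq:budget}
\Big\langle\sum_iF_i+P(\nu)+\sum_{a\in\nu}e_a+\sum_ke_k+\sum_kO_k\Big\rangle\lesssim r.
\end{equation}
For an index $i$ and a component $a\in\nu$, let $k$ be the cluster of $i$ and let $d=d_{ka}$. Since $W\lesssim R$, it suffices to prove $\langle\sum_{i,a}d^2p_{ia}\rangle\lesssim r$.

Call $(i,a)$ of \emph{type I} if $d\ge2d_0$ and $z_i\le d^{1/4}$, and of \emph{type II} otherwise. Steps 1--3 treat type I, and Steps 4--6 treat type II.

\medskip\noindent\emph{Step 1: type I with $g(X_i)\ge e^{-\sqrt d}f_k(X_i)$.}
Here $p_{ia}\le\min\{1,e^{\sqrt d}A_a(X_i)/f_k(X_i)\}$. If $a$ is matched at $X_i$ with partner $l$, then $d_{kl}\ge d_0$ and
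\[
d^2p_{ia}\lesssim d_{kl}^2\min\{1,e^{2\sqrt{d_{kl}}}A_l(X_i)/f_k(X_i)\}\,\one\{z_i\le2d_{kl}^{1/4}\}.
\]
The right side does not involve $\nu$. Its sum over $i$ and over such $l$ has mean $P'\lesssim R$. If $a$ is unmatched at $X_i$, then \eqref{eq:fk} and \eqref{eq:unmatched} give
\[
p_{ia}\lesssim\frac{e^{\sqrt d}e_ad^2\varphi(d-d^{1/4})}{N_k\varphi(d^{1/4})}\lesssim\frac{e_ae^{-d}}{N_k}.
\]
These pairs contribute $\lesssim\sum_ae_a$.

For all other pairs of type I, \eqref{eq:fk} gives $g(X_i)<e^{-\sqrt d/2}A_k(X_i)$. So $k$ is unmatched at $X_i$, and $N_k\lesssim d\,e_k$.

\medskip\noindent\emph{Step 2: the other pairs of type I with $w_a<N_k$.}
Now $A_a(X_i)\le e^{-d^2/3}f(X_i)$, so $p_{ia}\le16e^{F_i-d^2/3}$. Considering whether $F_i\ge d^2/6$, we find
\[
d^2p_{ia}\le6F_i\,p_{ia}+16d^2e^{-d^2/6}.
\]
Since $N_k\lesssim d\,e_k$, these pairs contribute $\lesssim\sum_iF_i+\sum_ke_k$.

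\medskip\noindent\emph{Step 3: the other pairs of type I with $w_a\ge N_k$.}
Fix a cluster $k$, a side of $m_k$, and $\lambda\in\{2d_0,4d_0,8d_0,\dots\}$. Let $L$ count the indices $i\in k$ with
\[
z_i\le(2\lambda)^{1/4}\qquad\text{and}\qquad g(X_i)<e^{-\sqrt\lambda/2}A_k(X_i).
\]
Let $\mathcal E$ be the set of $\nu$ for which $L\ge1$ and some $a$ on the chosen side has $\lambda\le d_{ka}<2\lambda$ and $w_a\ge N_k$. The pairs belonging to this cluster, side and scale contribute at most $4\lambda^2L\one_{\mathcal E}$.

Put $\epsilon=e^{-\sqrt\lambda/40}$. Let $w$ be the power of two in $(\epsilon N_k/2,\epsilon N_k]$. Let $u$ be $\lceil m_k\rceil$ for the right side and $\lfloor m_k\rfloor$ for the left. For $\nu\in\mathcal E$, form $\nu^+$ by setting the background weight at $u$ to $w$. The principal components do not change. Each of the $L$ observations satisfies
\[
\frac{w\varphi(X_i-u)}{g(X_i)}\ge\frac\epsilon2\,e^{-z_i-1/2+\sqrt\lambda/2}\ge\epsilon^{-16}.
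\]
In particular, the old background weight $w_0$ at $u$, taken as $0$ if there is none, is less than $w$. So $g_{\nu^+}\ge g$ everywhere, and
\[
\ell(\nu^+)-\ell(\nu)\ge16L\log(1/\epsilon)-\epsilon N_k.
\]

The move raises $\Gamma$ by at most $\log(4\lambda+4)$, and $e^{3|\log w|}\lesssim\epsilon^{-3}e^{\epsilon N_k}$. With $U=2\epsilon N_k+P(\nu^+)-P(\nu)\ge0$, it follows that
\[
Q_n(\nu)\,\epsilon^{-16L}e^{-U}\lesssim\lambda^6\epsilon^{-3}\,\omega(w_0)\,Q_n(\nu^+),
\]
where $\omega(0)=1$ and $\omega(w_0)=e^{-3|\log w_0|}$ otherwise. For fixed $w_0$, the map $\nu\mapsto\nu^+$ is injective. Since $\omega$ is summable,
\[
\sum_{\nu\in\mathcal E}Q_n(\nu)\,\epsilon^{-16L}e^{-U}\lesssim\lambda^6\epsilon^{-3}.
\]
If $L>U$, then $\epsilon^{-16L}e^{-U}\ge L\epsilon^{-4}$. Therefore
\begin{equation}\label{eq:insert}
\langle L\one_{\mathcal E}\rangle\le\langle U\one_{\mathcal E}\rangle+C\lambda^6\epsilon.
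\end{equation}

To bound $U$, choose $a$ as in the definition of $\mathcal E$, and use $P(\nu^+)-P(\nu)\le\sum_{b\in\nu}\rho((w,u),b)$. The components with $d_{kb}\le4\lambda$ contribute $\lesssim\lambda^3\epsilon N_k$. For a more distant $b$, move the center $u$ to $m_a$ if $b$ is on the side of $a$, and to $m_k$ otherwise. This shortens the distance to $m_b$ by a factor of at most two. Lemma \ref{lem:overlap}(i) and (ii), together with $w\le\epsilon N_k$ and $N_k\le w_a$, then give
\[
U\lesssim\sqrt\epsilon\,(\lambda^3N_k+O_k+P_a)\lesssim\sqrt\epsilon\,(\lambda^4e_k+O_k+P_a).
\]
The last inequality holds because $L\ge1$ forces $N_k\lesssim\lambda e_k$. Each $a$ is chosen by $\lesssim\lambda$ clusters. By \eqref{eq:budget} and \eqref{eq:insert}, the pairs in this step contribute in mean
\[
\lesssim r\sum_\lambda\lambda^8e^{-\sqrt\lambda/80}\lesssim r.
\]

\medskip\noindent\emph{Step 4: reductions for type II.}
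Pairs of type II satisfy $d^2\lesssim(1+z_i)^8$. Call $i$ \emph{regular} if $|\theta_i^*-m_k|(1+z_i)\le1$. On this event the density of $X_i$ is at most $3\varphi(\cdot-m_k)$. So for every fixed function $\psi\ge0$,
\begin{equation}\label{eq:regular}
\EE\sum_{i\in k\text{ regular}}\psi(X_i)\le3\int\psi A_k.
\end{equation}
The pairs for which $i$ is irregular, or $k$ is unmatched at $X_i$, contribute
\[
\lesssim\sum_k\sum_{i\in k}\{(\theta_i^*-m_k)^2+\sigma_k\}(1+z_i)^{10}.
\]
The first part has mean $\lesssim W$. For the second, $Y_k=\sum_{i\in k}(1+z_i)^{10}$ has mean and variance $\lesssim N_k$. So $\EE(Y_k-CN_k)_+\lesssim1$, while $\sigma_kY_k\le Ce_k+(Y_k-CN_k)_+$. The total has mean $\lesssim r$.

From now on $i$ is regular and $k$ is matched at $X_i$, so that $g(X_i)\ge A_k(X_i)/2$. Suppose that $a$ is also matched at $X_i$, with partner $l$. If $l=k$, the contribution of $a$ is at most $N_k\sigma_a\le2e_a$. If $l\ne k$, then $d^2p_{ia}\lesssim d_{kl}^2\min\{1,A_l(X_i)/A_k(X_i)\}$. By \eqref{eq:regular}, these terms have total mean $\lesssim P(\nu^*)\lesssim R$.

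It remains to treat the components $a$ that are unmatched at $X_i$. Call $a$ \emph{exceptional for $k$ at $x$} if
\[
d\ge2d_0,\qquad|x-m_a|\le d^{1/4},\qquad A_a(x)>e^{\sqrt d}A_k(x).
\]

\medskip\noindent\emph{Step 5: $a$ is unmatched and exceptional at $X_i$.}
Then $d/2\le z_i\le2d$, and \eqref{eq:unmatched} gives $(1+z_i)^{20}A_k(X_i)\le e_a$. The contribution of $(k,a)$ is therefore $\lesssim d^{-2}T_k(e_a)$, where
\[
T_k(y)=\sum_{i\in k\text{ regular}}(1+z_i)^4\,\one\{(1+z_i)^{20}A_k(X_i)\le y\}.
\]
The summands are independent. By \eqref{eq:regular}, their $j$th moments sum to $O(y)$ for $1\le j\le4$. For $y\ge1$, the fourth central moment of $T_k(y)$ is thus $O(y^2)$, and $\EE\{T_k(y)-Cy\}_+\lesssim1/y$.

Hence $Y_k'=\sum_{j\ge0}\{T_k(2^j)-C2^j\}_+$ has bounded mean. By monotonicity, $T_k(y)\lesssim1+y+Y_k'$ for all $y\ge0$ simultaneously. Summing over $(k,a)$ with the weights $d^{-2}$ gives a contribution $\lesssim K+\sum_ae_a+\sum_kY_k'$, whose mean is $\lesssim r$.

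\medskip\noindent\emph{Step 6: $a$ is unmatched and not exceptional at $X_i$.}
Let $\psi_k(\nu,x)=\sum d_{ka}^2A_a(x)$, summed over the components $a$ that are unmatched at $x$, not exceptional for $k$ at $x$, and of type II when $X_i=x$. Then $\psi_k(\nu,x)/g(x)\lesssim(1+|x-m_k|)^8$. Let $\mathcal G_k(x)$ be the set of $\nu$ for which $k$ is matched at $x$. Neither $\psi_k$ nor $\mathcal G_k$ depends on the data. We must bound the sum over regular $i$ of
\[
V_i=\sum_{\nu\in\mathcal G}Q_n(\nu)\frac{\psi_k(\nu,X_i)}{g_\nu(X_i)},\qquad\mathcal G=\mathcal G_k(X_i).
\]

Replace $X_i$ by an independent copy $X_i'$, and let $Q_n'$ be the resulting posterior. Then
\[
Q_n(\nu)\propto Q_n'(\nu)\,g_\nu(X_i)/g_\nu(X_i').
\]
Work on the event $|X_i'-m_k|\le1$, which is independent of the data and has probability bounded below. For $\nu\in\mathcal G$ we have $g_\nu(X_i)\ge A_k(X_i)/2$ and $N_k\lesssim g_\nu(X_i')\le4N_k$. The last upper bound holds because $\sigma_k$ was not reset. Restricting the normalizing sum to $\mathcal G$ gives
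\[
V_i\lesssim\frac{\sum_{\nu\in\mathcal G}Q_n'(\nu)\psi_k(\nu,X_i)}{A_k(X_i)\,Q_n'(\mathcal G)}.
\]
We use this bound if $Q_n'(\mathcal G)\ge1/2$. Otherwise we use
\[
V_i\lesssim(1+z_i)^8Q_n'(\mathcal G^c)\lesssim(1+z_i)^{10}\sum_\nu Q_n'(\nu)\sigma_k.
\]
The random measure $Q_n'$ is independent of $X_i$ and has the law of $Q_n$. Take expectations, and bound the density of $X_i$ as in \eqref{eq:regular}. This yields
\[
\EE\sum_{i\in k\text{ regular}}V_i\lesssim\langle e_k\rangle+\Big\langle\int\one\{\nu\in\mathcal G_k(x)\}\,\psi_k(\nu,x)\,dx\Big\rangle.
\]

In the integral, consider first the terms with $d<2d_0$ or $|x-m_a|>d^{1/4}$. By \eqref{eq:unmatched}, they sum over $k$ and $a$ to $\lesssim\sum_ae_a$. In every other term, $A_a(x)\le e^{\sqrt d}A_k(x)\le2e^{\sqrt d}A_{k'}(x)$, where $k'\in\nu$ is the partner of $k$. Lemma \ref{lem:overlap}(iii), applied to $a$ and $k'$ with $h=A_a$, bounds the integral of such a term by $C\rho(a,k')$. These bounds sum to $\lesssim P(\nu)$.

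Together with \eqref{eq:budget}, the six steps prove the first assertion. The others follow from the inequalities of Markov and Jensen. \qed

\subsection*{Proof for Corollary \ref{cor:rates}}
(a) Soft thresholding at level $\tau$ has risk at most $\min(e^{-\tau^2/2}+\mu^2,\,1+\tau^2)$ at mean $\mu$ \cite{DJ}. Take $\tau^2=2\log(en/|J|)$, or the zero rule if $J$ is empty. This bounds $R$. Moreover, $K\le|J|+2+\sum_{i\notin J}\theta_i^{*2}$.

(b) Let $t(x)$ be the point $\mu_j$ nearest to $x$. If $|\xi_i|<1.5\sqrt{\log n}$, then $t(X_i)=\mu_{t_i}$. In all cases $|t(X_i)-\theta_i^*|\le2|\xi_i|+1$. The Gaussian tail bound gives $R\le\sum_i(\theta_i^*-\mu_{t_i})^2+C$, and $K\le3T$. \qed

\subsection*{Proof for Theorem \ref{thm:sparse}}
Write $s=s_n$. Probabilities refer to the data and the posterior jointly, and all limits are uniform in $\bth^*$.

We have $R\lesssim\varepsilon_n$ and $W+K\lesssim s=o(\varepsilon_n)$. By \eqref{eq:aff}, the negative part of $\ell_0-\ell(\nu^\circ)$ has mean at most $2$. By \eqref{eq:kl}, its positive part then has mean $O(s)$. So the right side of \eqref{eq:expB} is at most $C\varepsilon_n$ with probability tending to one. By Markov's inequality we may assume that $B(\nu)\lesssim\varepsilon_n$, and hence that the sums in Lemma \ref{lem:match} are $\lesssim\varepsilon_n$.

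Let $k_0$ be the cluster containing the zero means, and let $a_0$ be its partner. Since $\sigma_{k_0}\lesssim\varepsilon_n/n$ and $|m_{k_0}|\lesssim s/n$, we have $w_{a_0}\asymp n$ and $m_{a_0}^2\lesssim\varepsilon_n/n$. The other components of $\nu$ have total weight $\lesssim\varepsilon_n$. Indeed, those with $\sigma_a>1/100$ weigh $\lesssim\varepsilon_n$. Among the rest, those with a partner other than $k_0$ weigh $\lesssim s$, and one with partner $k_0$ would force $P(\nu)\gtrsim n$.

Define $\tau$ by $n\bar\Phi(\tau)=s$. Then $\tau^2\sim2\log(n/s)$ and $n\varphi(\tau)\ge s\tau$. Since $\tau m_{a_0}\to0$, we have $A_{a_0}\gtrsim n\varphi$ on $[-\tau,\tau]$. Let $J=\{i:\theta_i^*\ne0\text{ or }|\xi_i|>\tau\}$, and divide $[-\tau,\tau]$ into $\lceil\tau^2\rceil$ equal bins. By Chebyshev's inequality, with probability tending to one, $|J|\le4s$, $\sum_{i\in J}\xi_i^2\lesssim\varepsilon_n$, and every bin holds at most twice its expected number of the $\xi_i$. For the last claim, the reciprocals of these expected numbers sum to $\lesssim\tau/\{n\varphi(\tau)\}\le1/s$. We now condition on such data and on $\nu$.

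\emph{Indices outside $J$.} Here $p_{ia}\lesssim n^{-1}w_ae^{m_a\xi_i-m_a^2/2}$. If $|m_a|>4\tau$, then $\sum_{i\notin J}p_{ia}\lesssim w_ae^{-m_a^2/4}$. Otherwise the bin counts give $\sum_{i\notin J}p_{ia}\lesssim\int_{-\tau}^\tau A_a$.

Let $a\ne a_0$ have $d=|m_a|\ge2d_0$, and let $|x|\le\tau$ with $|x-m_a|\le d^{1/4}$. For large $n$ we then have $A_a(x)\le C\varepsilon_n\le e^{\sqrt d}A_{a_0}(x)$. If $d\ge\tau/2$, this holds because $e^{\sqrt d}\gg\tau^2$. If $d<\tau/2$, it holds because $n\varphi(3\tau/4)\gg\varepsilon_n$. By Lemma \ref{lem:overlap}(iii) and the Gaussian tail bound,
\[
m_a^2\int_{-\tau}^\tau A_a\lesssim w_a+\rho(a,a_0)\qquad\text{for all }a\ne a_0.
\]
So $\sum_{i\notin J}\theta_i^2$ has conditional mean $\lesssim\varepsilon_n$ and conditional variance $\lesssim\tau^2\varepsilon_n=o(\varepsilon_n^2)$. It is at most $C\varepsilon_n$ with probability tending to one.

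\emph{Indices in $J$.} Put $G_k=\sum_aw_ae^{-d_{ka}^2/8}$, so that $\sum_kG_k\lesssim|\nu|\lesssim n$. By \eqref{eq:fk}, for $i\in k$,
\[
\sum_ap_{ia}e^{(m_a-X_i)^2/4}\lesssim e^{F_i+z_i^2}\,G_k/N_k.
\]
By concavity, the sum of $\log(G_k/N_k)$ over $i\in J$ is at most $|J|\log(Cn/|J|)\lesssim\varepsilon_n$. So $\exp\{\sum_{i\in J}(\theta_i-X_i)^2/4\}$ has conditional mean at most $e^{C\varepsilon_n}$. Markov's inequality and $\sum_{i\in J}\xi_i^2\lesssim\varepsilon_n$ complete the proof. \qed

\subsection*{Proof for Theorem \ref{thm:lower}}
(a) This is the classical argument of \cite{Rob}. The entries of $\bth$ are i.i.d.\ from the empirical distribution of $\bth^*$. The Bayes rule is therefore the separable rule $t$ attaining $R(\bth^*)$, and the Bayes risk is $R(\bth^*)$. Since $R(\bth)$ is at most the risk of $t$ at $\bth$, its average is at most $R(\bth^*)$. Also $K(\bth)\le K(\bth^*)$.

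(b) Split the indices into $k$ nonempty blocks of sizes $n_j$. Give block $j$ a common mean in $[2jG,(2j+1)G]$, where $G\ge2$. Then $K(\bth)=k$. Rounding to the nearest true value shows that $R(\bth)\le4n\,\EE\,\xi_1^2\one\{|\xi_1|\ge G/2\}$.

Draw the common means independently from squared-cosine densities on their intervals. Each density has Fisher information $\mathcal I=O(G^{-2})$. By the van Trees inequality \cite{GL}, any estimator of the $j$th common mean has Bayes risk at least $1/(n_j+\mathcal I)$. The total Bayes risk is thus at least $\sum_jn_j/(n_j+\mathcal I)$. Let $G\to\infty$. \qed

\end{document}
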